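# How Minimal Is Conditioning? Tight Bounds on Belief Change under Ranked Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief revision and belief update can both be obtained by conditioning a prior on runs. On this basis, Friedman and Halpern proposed conditioning as the foundation of *minimal change*. We test the proposal by comparing the total distance through which an agent's beliefs move with the least change in the world that explains her observations. States form a finite metric space, the initial state is known, and each observation constrains the latest transition.

We construct a ranked prior that can revise beliefs about the past and keeps the ratio of the two quantities at most $50w2^w$, provided that at most $w$ explanations are in contention at any time. In the worst case over metric spaces, no ranked prior improves on this order of growth, although an agent who does not condition can achieve $O(2^w)$. If only the size of the observations is bounded, the gap is unbounded. For every $\rho$ there is a finite metric space on which every ranked prior exceeds the ratio $\rho$ with observations that list at most four transitions, while an unrestricted agent achieves an absolute constant. Our lower bounds do not cover partially ordered priors.

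## 1. Introduction

Theories of belief change start from the idea that an agent should alter her beliefs no more than her evidence requires. *Revision* (Alchourrón, Gärdenfors, & Makinson, 1985) and *update* (Katsuno & Mendelzon, 1991) are the two standard ways of making this precise. Friedman and Halpern (1999) showed that a single mechanism underlies both. The agent has a prior plausibility on runs, and she conditions it on the truth of what she observes.

They drew two conclusions. The first is that conditioning should serve as the semantics of minimal change. The second is that better operators should be sought by designing better priors. In particular, they asked for a prior that allows for a changing world and, unlike update, can also revise beliefs about the past.

These conclusions concern an agent who observes over a long period, so it is natural to ask whether her changes are small *in total*. Suppose that the observations can be explained by a small amount of change in the world. Is there a prior under which her beliefs are guaranteed to change by a comparably small amount? We call the worst ratio between the two amounts the *competitive ratio* of the prior.

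We answer this question for *ranked* priors, the kind used to capture revision. We assume that states form a finite metric space, that the initial state is known, and that observations constrain the latest transition. The answer depends on whether we bound the agent's uncertainty about the whole history or only about its latest step.

1. Suppose that at most $w$ explanations of the observations are in contention at any time. We give an explicit prior with ratio at most $50w2^w$ on every finite metric space (Theorem 4.3). The prior behind update, and the Markovian prior that minimizes total change, have unbounded ratio even for $w=2$.
2. This is optimal up to a constant factor. For every $w\ge2$ there is a space on which no ranked prior achieves $w2^w/100$ (Theorem 5.1). An agent who need not condition achieves $O(2^w)$.
3. Suppose only that every observation lists at most four transitions. Then no bound holds for the best ranked prior uniformly over metric spaces (Theorem 5.2). An agent who need not condition achieves an absolute constant.

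Thus a well-designed prior does give a long-run guarantee of minimal change. However, conditioning a ranked prior is not the best way to obtain such a guarantee, and it can be worse than the best by an arbitrarily large factor.

Several earlier proposals rank histories or transitions so as to combine revision with update (Friedman & Halpern, 1996; Boutilier, 1998; Berger, Lehmann, & Schlechta, 1999; Dupin de Saint-Cyr & Lang, 2011). They are evaluated mainly through postulates and examples. Kelly (1999) and Baltag, Gierasimczuk, and Smets (2019) evaluate revision methods by whether they converge to the truth. As far as we know, none of this work bounds the total movement of beliefs by the change in the world.

Our measure comes from *layered graph traversal* (Papadimitriou & Yannakakis, 1991). There, Fiat et al. (1998) proved an $\Omega(2^w)$ lower bound, Burley (1996) showed that the generalized work function algorithm has ratio $\Theta(w2^w)$, and Coester and Tudose (2026) achieved $O(2^w)$. These algorithms consult their own position and the competing paths. A prior must instead order all histories before any observation is made. This restriction resembles the use of one fixed order for all instances of a routing problem (Platzman & Bartholdi, 1989). Our contribution is to determine what the restriction costs.

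Section 2 sets up the framework, and Section 3 reviews what existing methods achieve in it. Section 4 presents the new prior, and Section 5 gives the two lower bounds. We compare the results in Section 6 and conclude in Section 7. Full proofs are in the appendix.

## 2. The Framework

### 2.1 Histories and Observations

Fix a finite metric space $(S,d)$ of *states*. A *history* of duration $t$ is a sequence $x=(x_0,\ldots,x_t)$ of states, and a *run* is an infinite sequence of states. The *length* of $x$ is
$$|x|=\sum_{i=1}^t d(x_{i-1},x_i),$$
the total amount of change that $x$ postulates.

An *observation* is a set $E\subseteq S\times S$. It says that the latest transition lies in $E$. Observing a formula about the present, with set of models $A$, is the special case $E=S\times A$. Knowledge that certain transitions are impossible is expressed by omitting them from every observation. This is an instance of Friedman and Halpern's framework in which the environment state records the latest transition.

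A *scenario* consists of an initial state $s_0$ and observations $E_1,\ldots,E_T$. An *explanation at time $t$* is a history of duration $t$ with $x_0=s_0$ and $(x_{i-1},x_i)\in E_i$ for $1\le i\le t$. Observations are reliable, so we require that there be an explanation at time $T$. A state is *possible* at time $t$ if some explanation at time $t$ ends in it. The *width* of a scenario is the largest number of transitions in one of its observations.

### 2.2 Conditioning

An *agent* chooses a nonempty set $B_t$ of possible states as a function of $s_0,E_1,\ldots,E_t$. She believes that the current state is in $B_t$. Thus $B_0=\{s_0\}$.

A prior plausibility measure on runs is *ranked* if its values are totally ordered and $\mathrm{Pl}(A\cup A')=\max(\mathrm{Pl}(A),\mathrm{Pl}(A'))$. We adopt two assumptions that Friedman and Halpern use for update. Every history has nontrivial plausibility, and an observation carries no information beyond its truth. Conditioning a ranked prior then has a simple description.

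**Definition 2.1:** A *ranking* specifies, for each initial state and duration, a total preorder $\preceq$ on the histories with that initial state and duration. Smaller histories are more plausible. The agent who *conditions* the ranking takes $B_t$ to be the set of last states of the $\preceq$-minimal explanations at time $t$.

A ranked prior induces a ranking by comparing the sets of runs that extend the histories. Definition 2.1 requires no connection between different durations. It therefore also covers an agent who has a probabilistic prior and believes the most probable explanations.

### 2.3 Measuring Change

Let $d_H$ denote Hausdorff distance. That is, $d_H(B,B')$ is the least $r$ such that every member of either set is within distance $r$ of the other set. It is a metric, and it agrees with $d$ on singletons. For a given agent and scenario, let
$$\mathrm{cost}=\sum_{t=1}^T d_H(B_{t-1},B_t),\qquad \mathrm{opt}=\min\{|x|: x\text{ is an explanation at time }T\}.$$

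**Definition 2.2:** An agent, or the ranking she conditions, is *$\rho$-competitive* on a class of scenarios if $\mathrm{cost}\le\rho\cdot\mathrm{opt}$ for every scenario in the class.

The actual history is an explanation. So the beliefs of such an agent move at most $\rho$ times as far as the world does.

## 3. Review of Existing Methods

Fix a linear order on $S$ for breaking ties. Consider two histories with the same initial state and duration. The first is *chronologically earlier* if, at the first step where they differ, it makes the shorter transition, with ties broken by the order on $S$. This is the lexicographic order that Friedman and Halpern use to capture update, made linear. We call it the *chronological* ranking.

The *additive* ranking compares histories by length. It is the Markovian ranking (Friedman & Halpern, 1996) in which the degree of surprise of a transition is its distance.

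**Example 3.1:** Let $S=\{-n,\ldots,n\}$ with the usual distance, and let $s_0=0$. The first observation is $\{(0,1),(0,-1)\}$. From then on there are two explanations, one on each side of $0$.

Suppose that the chronological ranking favors the right one. Let it advance to $n$ while the left one stays at $-1$. The agent never reconsiders the first step, so her cost is $n$, although $\mathrm{opt}=1$.

Now let the two explanations advance so that they take turns being the shorter one. The additive agent crosses from side to side on the order of $n$ times. Her cost is of order $n^2$, although $\mathrm{opt}\le n$. ∎

The first agent revises the past too seldom and the second too often. An agent who is not tied to a prior can avoid both faults.

**Theorem 3.2** (Coester & Tudose, 2026): *There is an absolute constant $c$ such that, on every finite metric space, some agent is $c2^k$-competitive on the scenarios with at most $k$ possible states at each time. Her sets $B_t$ are singletons.*

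This is their bound for traversing a layered graph with at most $k$ vertices per layer. Take the possible states as layers and the observed transitions, weighted by $d$, as edges. By the triangle inequality, our cost is at most the distance traveled in the graph.

## 4. Capturing Minimal Change

We want a prior that behaves like update between explanations of about the same length, and otherwise prefers the shorter one. Lengths must be measured from the point where the explanations diverge, since a long common past should not make the agent indifferent to recent events. The difficulty is to make such comparisons transitive. We do so by rounding to a nested family of grids.

Fix an integer $q\ge1$. For $\ell\ge0$, the set of *marks* for $\ell$ is
$$M_\ell=\bigcup_{j\in\mathbb Z}\{\text{multiples of }2^j\text{ in }(\ell,\ \ell+(2q+1)2^j]\}.$$
At distance $r$ beyond $\ell$, the marks are roughly $r/q$ apart. For example, if $q=1$, the marks for $0$ from $1$ onward are $1,\frac32,2,3,4,6,8,\ldots$. For $z\ge\ell$, let $[z]_\ell$ be the largest element of $M_\ell\cup\{\ell\}$ that is at most $z$.

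**Definition 4.1:** Let $x$ and $y$ be distinct histories with the same initial state and duration. Let $\ell$ be the length of their longest common prefix. Then $x\prec_q y$ if either

- $[|x|]_\ell<[|y|]_\ell$, or
- $[|x|]_\ell=[|y|]_\ell$ and $x$ is chronologically earlier than $y$.

**Proposition 4.2:** *For each initial state and duration, $\prec_q$ is a linear order. The resulting ranking is induced by a ranked prior on runs.*

**Proof:** See Appendix A.1. ∎

This prior revises the past. It rejects an explanation that has accumulated more than $1+1/q$ times as much change as a rival since the two diverged, however long ago that was. It also changes sides only $O(q)$ times per doubling of length in Example 3.1.

Call an explanation *efficient* if no other explanation at the same time, with the same last state, is both chronologically earlier and no longer. The *ambiguity* of a scenario is the largest number of efficient explanations at any one time. At each time, the number of efficient explanations lies between the number of possible states and the number of all explanations.

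**Theorem 4.3:** *On every finite metric space, and for all $w\ge1$ simultaneously, $\prec_q$ is $28q(2+1/q)^w$-competitive on the scenarios of ambiguity at most $w$. In particular, $\prec_w$ is $50w2^w$-competitive on these scenarios.*

**Proof:** The efficient explanations form a tree. We charge each abandoned branch to a stretch of the explanation that the agent finally adopts. Branches charged to the same point must be alive together, so they have to share the $w$ available places. See Appendix A.1 for details. ∎

The proof gives more than the statement. The bound still holds if each change of explanation is charged for the entire part of the history that is withdrawn and the entire part that replaces it. So it also bounds the change in the agent's beliefs about the past.

## 5. The Limits of Conditioning

The parameter $q$ trades two losses against each other. A large $q$ makes the agent switch often. A small $q$ makes her follow a poor explanation for too long, and this loss compounds when alternatives are nested. Our next result shows that no ranking escapes this trade-off.

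**Theorem 5.1:** *For every $w\ge2$ there is a finite metric space on which no ranking is $(w2^w/100)$-competitive on the scenarios with at most $w$ explanations at each time.*

**Proof:** Using Ramsey theory, we reduce to rankings that treat isomorphic pairs of histories alike. We then nest games with two branches, as in the lower bounds of Fiat et al. (1998) and Coester and Tudose (2026). The new point is that a ranking cannot tell how many alternatives are nested inside a branch. It therefore tolerates the same imbalance $\delta$ between two branches however they are filled. This forces a ratio of order $(2+\delta)^{w-2}/\delta$. See Appendix A.2 for details. ∎

Theorem 3.2 counts possible states, whereas Theorem 4.3 counts explanations. One might hope that a better prior would remove this difference. It cannot.

**Theorem 5.2:** *For every $\rho$ there is a finite metric space on which no ranking is $\rho$-competitive on the scenarios of width at most $4$.*

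**Proof:** After the same reduction, an argument of Arrow's type shows that the ranking sorts certain simple histories into blocks by length. Within a block, it compares them by the timing of a single step. Competitiveness forces this choice of step to remain fixed over long ranges of lengths.

We then present many explanations, one after another, and let them merge into two distant states. They are arranged in order of plausibility, alternating between the two states, and their lengths make them lose their standing one by one. Only two states remain possible, but the agent oscillates between them. See Appendix A.2 for details. ∎

## 6. Synthesis

Table 1 collects the results.

| Agent | Ambiguity at most $w$, for $w\ge2$ | Width at most $4$ |
|---|---|---|
| Chronological ranking (update) | unbounded | unbounded |
| Additive Markovian ranking | unbounded | unbounded |
| Best ranked prior | $\Theta(w2^w)$ | unbounded |
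| Unrestricted agent | $O(2^w)$ | $O(1)$ |

*Table 1: Competitive ratios, in the worst case over finite metric spaces. The best prior may depend on the space and on $w$.*

Both lower bounds rest on the defining feature of conditioning: the comparison of two explanations does not depend on which other explanations are available. In Theorem 5.1, this prevents the agent from adapting her tolerance to the number of alternatives. In Theorem 5.2, it prevents her from treating many pasts that have merged as a single alternative. Since the upper bound uses a genuine prior and the lower bounds allow any ranking, consistency across time is not the source of the loss.

## 7. Conclusion

We have treated minimal change as a guarantee over a whole sequence of observations, and determined up to a constant factor how well ranked priors can meet it under bounded ambiguity. The prior $\prec_w$ attains the optimal order of growth. It has a short description, allows the world to change, and revises the past. Under a bound on width alone, ranked priors give no guarantee that is uniform over metric spaces.

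Three questions remain open. First, our lower bounds do not cover partially ordered priors, which update permits in general. Second, Theorem 5.2 uses observations that rule out transitions. We do not know whether it holds when every observation just lists a few current states and all transitions are possible. Third, the spaces in our lower bounds come from Ramsey theory and are very large. It would be useful to know how the best ratio grows on specific spaces, such as truth assignments under Hamming distance.

## Appendix A. Proofs

### A.1 Proofs for Section 4

Write $\varepsilon=1/q$, and write $\prec$ for $\prec_q$.

**Lemma A.1:** *The marks have the following properties.*

- **M1** *If $\ell\le\ell'$, then $M_\ell\cap(\ell',\infty)\subseteq M_{\ell'}$.*
- **M2** *For $p>0$, the set $M_\ell$ meets $(\ell+p,\ \ell+(1+\varepsilon)p]$.*
- **M3** *The sum of $m-\ell$ over all $m\in M_\ell$ with $m\le\ell+p$ is at most $6qp$.*

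**Proof:** M1 is immediate. For M2, choose $2^j\in(\varepsilon p/2,\varepsilon p]$. Some multiple of $2^j$ lies in $(\ell+p,\ell+p+2^j]$, and it is a mark because $p<2q\cdot2^j$.

For M3, note that every mark in $(\ell+r/2,\ell+r]$ is a multiple of the least power of two exceeding $r/(4q+2)$. So there are at most $2q+1$ such marks. Summing over $r=p,p/2,\ldots$ gives at most $(4q+2)p\le6qp$. This count also shows that $[z]_\ell$ is well defined. ∎

**Proof of Proposition 4.2:** Let $\ell_i$ be the length of $(x_0,\ldots,x_i)$, and associate with $x$ the sequence
$$[|x|]_{\ell_0},\ x_1,\ [|x|]_{\ell_1},\ x_2,\ \ldots.$$
Compare these sequences lexicographically. The candidates for $x_{i+1}$ are ordered by distance from $x_i$, and then by the order on $S$.

Suppose that $x$ and $y$ first differ at time $i+1$. By M1, a mark for $\ell_j$ with $j\le i$ that separates their lengths is also a mark for $\ell_i$. So this lexicographic order coincides with $\prec$, which is therefore linear.

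Call a run *settled* if it is eventually constant. Appending a step at which both histories stay put does not affect their comparison. Hence $\prec$ linearly orders the settled runs with a given initial state. Order the initial states arbitrarily, and put all unsettled runs last, tied with each other.

Let $\mathrm{Pl}(A)\le\mathrm{Pl}(A')$ if for each run in $A$ there is a run in $A'$ that is at least as preferred. This defines a ranked prior. Among the runs extending a history, the one that stays put forever is shortest and chronologically earliest, so it comes first. Thus the prior induces $\prec$. ∎

Fix $s_0$, and identify each history with the settled run obtained by staying put afterward. These runs form a rooted tree, in which the parent of a run is obtained by canceling its last change. We call $|x|$ the *depth* of $x$. The deepest common ancestor $x\wedge y$ has the depth $\ell$ used in Definition 4.1. A node counts as its own ancestor and descendant. A *branch at $u$* consists of a child of $u$ and all of that child's descendants.

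**Lemma A.2:** *The order $\prec$ has the following properties.*

- **P0** *A node precedes its proper descendants.*
- **P1** *If $x\preceq y$ and $u$ is a common ancestor of $x$ and $y$, then $|x|-|u|\le(1+\varepsilon)(|y|-|u|)$.*
- **P2** *Let $C$ be a branch at $u$. If $x\prec z\prec x'$, with $x,x'\in C$ and $z\notin C$, then $M_{|u|}$ meets $(|x|,|x'|]$.*

**Proof:** P0 holds because a proper ancestor is shorter and chronologically earlier.

For P1, it suffices to consider $u=x\wedge y$. If $y=u$, then $x=y$ by P0. Otherwise, a violation of P1 would give a mark in $(|y|,|x|]$ by M2, and hence $y\prec x$.

For P2, note that $z$ diverges from all members of $C$ at the same step and in the same way, after a prefix of some length $\ell\le|u|$. If $[|x|]_\ell=[|x'|]_\ell$, then $x$ and $x'$ would compare with $z$ in the same way. So $[|x|]_\ell<[|x'|]_\ell$, and M1 gives the result. ∎

A *chain rooted at $o$* is a sequence $V_0,\ldots,V_T$ of finite nonempty sets of descendants of $o$, such that every member of $V_{t+1}$ has an ancestor in $V_t$. Let $z_t$ be the $\prec$-least member of $V_t$. By P0, we have $z_0\preceq\cdots\preceq z_T$. The *retraction* of the chain is
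$$R=\sum_{t<T}\bigl(|z_t|-|z_t\wedge z_{t+1}|\bigr).$$
For $v\ge1$, let $H_v$ be the maximum of $|z_t|-|o|$ over all $t$ up to and including the last time at which the chain has at least $v$ members. Let $H_v=0$ if there is no such time. Define
$$g_1=21q,\qquad g_v=(1+\varepsilon)(g_1+\cdots+g_{v-1})\quad(v\ge2).$$

**Lemma A.3:** *Every chain satisfies $R\le\sum_{v\ge2}g_vH_v$.*

**Proof:** We use induction on $T$. The case $T=0$ is trivial.

The *spine* is the path from $o$ to $z_T$. Every $V_t$ contains a spine node. A *side branch* is a branch $C$ at a spine node $u_C$ that is disjoint from the spine. It is *visited* at time $t$ if $z_t\in C$. We use the following fact.

> $(*)$ If $u_C\prec z_t$ and $t\le t'$, then every member of $V_{t'}\cap C$ has an ancestor in $V_t\cap C$.

Indeed, such a member has an ancestor in $V_t$. That ancestor comes after $u_C$ in the order, so by P0 it is not an ancestor of $u_C$. It therefore lies in $C$.

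For a visited side branch $C$, take the sets $V_t\cap C$ at the times when $C$ is visited. By $(*)$, they form a chain rooted at $u_C$. This chain has fewer terms than the original, since $z_T\notin C$. Denote its parameters by $R^C$ and $H^C_v$.

*Step 1: bounding the retraction.* A step from $z_t$ to $z_{t+1}$ within one side branch $C$ is counted in $R^C$. For any other step, let $u$ and $u'$ be the deepest spine ancestors of $z_t$ and $z_{t+1}$.

If $u'$ is a proper ancestor of $u$, then $z_{t+1}$ lies in a side branch by P0. By P1, the step retracts at most $(1+\varepsilon)(|z_{t+1}|-|u'|)$. Otherwise it retracts $|z_t|-|u|$, which is zero unless $z_t$ lies in a side branch.

Call a maximal interval of times at which $C$ is visited a *stay* in $C$. We charge the steps just considered to the stay being entered in the first case, and to the stay being left in the second. Each stay in $C$ is charged at most $2+\varepsilon\le3$ times the greatest depth below $u_C$ reached during it.

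Let $f_i$ be the first node of the $i$th stay in $C$. For every stay but the last, put $m_i=[|f_{i+1}|]_{|u_C|}$. By P2, $m_i$ is a mark that exceeds every depth reached in the $i$th stay. The $m_i$ are therefore distinct, and they are at most $|u_C|+H_1^C$. By M3, the total charge to $C$, including its last stay, is at most $3(6q+1)H_1^C\le g_1H_1^C$. With the induction hypothesis, this gives
$$R\le\sum_C\sum_{v\ge1}g_vH_v^C.\tag{1}$$

*Step 2: sharing the places.* We claim that, for each $v\ge1$,
$$\sum_C H_v^C\le(1+\varepsilon)\sum_{v'>v}H_{v'}.\tag{2}$$
For each $C$ with $H_v^C>0$, let $t_C$ be the last time at which $C$ is visited and $V_t\cap C$ has at least $v$ members. Let
$$I_C=\bigl[\,|u_C|,\ |u_C|+H_v^C/(1+\varepsilon)\bigr).$$
At some time $t\le t_C$, the node $z_t$ lies in $C$ at depth $|u_C|+H_v^C$. By P0 and P1, every spine node of depth less than $\sup I_C$ precedes this $z_t$, and hence precedes $z_{t_C}$.

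Suppose that a real number $r$ lies in exactly $n\ge1$ of the intervals. Among their branches, choose $C$ with $t_C$ least. Each of the other branches $C'$ has $|u_{C'}|\le r$, so $u_{C'}\prec z_{t_C}$. By $(*)$, the set $V_{t_C}$ meets $C'$. It also contains a spine node and at least $v$ members of $C$. So it has at least $v+n$ members.

It follows that $0\le r-|o|<H_{v'}$ for $v'=v+1,\ldots,v+n$. Integrating over $r$ proves (2). Substituting (2) into (1) proves the lemma. ∎

**Proof of Theorem 4.3:** Let $V_t$ be the set of efficient explanations at time $t$. A prefix of an efficient explanation is efficient, since otherwise we could substitute a better prefix with the same last state. So the $V_t$ form a chain rooted at the constant run.

A history that is no longer and chronologically earlier than another precedes it in $\prec$. Hence the least explanation at time $t$ is efficient, and it equals $z_t$.

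If $y$ is a shortest explanation at time $T$, then $z_t\preceq z_T\preceq y$. By P1, we have $|z_t|\le(1+\varepsilon)\mathrm{opt}$ for all $t$. Also $H_v=0$ for $v>w$, and $g_1+\cdots+g_w=21q(2+\varepsilon)^{w-1}$.

The distance between the last states of $z_t$ and $z_{t+1}$ is at most $|z_t|+|z_{t+1}|-2|z_t\wedge z_{t+1}|$. Therefore
$$\mathrm{cost}\le2R+|z_T|\le42q(1+\varepsilon)(2+\varepsilon)^{w-1}\,\mathrm{opt}\le28q(2+\varepsilon)^w\,\mathrm{opt}.$$
Finally, $(2+1/w)^w\le\sqrt e\,2^w$ and $28\sqrt e<50$. ∎

### A.2 Proofs for Section 5

#### A.2.1 Uniform Rankings

An *ordered space* is a finite metric space with a linear order on its points. A *copy* of an ordered space is its image under an order-preserving isometry.

**Theorem A.4** (Nešetřil, 2007): *For all ordered spaces $A$ and $X$ and every $k$, there is an ordered space $Y$ with the following property. For every $k$-coloring of the copies of $A$ in $Y$, there is a copy of $X$ in $Y$ in which all copies of $A$ have the same color.*

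A *uniform ranking* assigns a ranking to every ordered space with integer distances. The comparison of two histories must be unchanged by the following operations:

- applying an order-preserving isometry to the set of states that they visit;
- inserting or deleting a step at which both stay put.

The *type* of a pair of histories is its equivalence class under these operations.

In the next two lemmas, $w\ge2$. The class $\mathcal C$ consists either of the scenarios of width at most $w$, or of the scenarios with at most $w$ explanations at each time.

**Lemma A.5:** *If every finite metric space has a ranking that is $\rho$-competitive on $\mathcal C$, then some uniform ranking is $\rho$-competitive on $\mathcal C$.*

**Proof:** Fix $n$. Call an ordered space *small* if it has at most $n$ points and its distances are integers at most $n$. Let $X$ be a disjoint union of one copy of each small space, with distance $n$ between different parts.

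Only finitely many types are represented in $X$ by pairs of duration at most $n$. Call a pair *reduced* if it has no step at which both histories stay put. In any ordered space, the reduced pairs of a given type correspond bijectively to the copies of the ordered space that such a pair visits. Apply Theorem A.4 once for each of the finitely many types. We obtain $Y$ such that every 3-coloring of the reduced pairs of these types depends only on the type within some copy of $X$.

Take a $\rho$-competitive ranking on $Y$. Given a reduced pair of duration $j\le n$ and positive times $t_1<\cdots<t_{j+1}$, slow the pair down so that its steps occur at $t_1,\ldots,t_j$ and it ends at $t_{j+1}$. There are finitely many such pairs in $Y$. By Ramsey's theorem, there is an infinite set $U$ of times such that the comparison of each slowed pair is the same for all choices of times in $U$.

Color the pair by the outcome, which is $\prec$, $\succ$, or a tie, and pass to the copy of $X$ provided above. This assigns an outcome to each of our types. The outcomes form a total preorder on histories with a common initial state and a common duration at most $n$ in any small space, since any three such histories can be slowed down together.

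Now take a scenario in $\mathcal C$ of duration at most $n$ in a small space. Present its $i$th observation at the $(2i-1)$th element of $U$. At all other times, present the transitions $(s,s)$ for the currently possible states $s$. The slowed scenario is in $\mathcal C$ and has the same value of opt. At the $2i$th element of $U$, the beliefs are those that our outcomes prescribe at time $i$. By the triangle inequality, the outcomes are $\rho$-competitive on the original scenario.

There are countably many types. Choose a sequence of values of $n$, tending to infinity, along which the outcome of every type is eventually constant. Each instance of transitivity or competitiveness involves finitely many types, so it holds in the limit. ∎

**Lemma A.6:** *Suppose that a uniform ranking is $\rho$-competitive on $\mathcal C$. If a history $x$ ends in $u$ and $s\ne u$, then $x$ followed by $u$ is strictly more plausible than $x$ followed by $s$.*

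**Proof:** Suppose not. Reveal $x$ exactly, and then alternate the observations $\{(u,u),(u,s)\}$ and $\{(u,u)\}$. By uniformity, $s$ enters and leaves $B_t$ in every repetition. The cost grows without bound, while $\mathrm{opt}=|x|$. ∎

#### A.2.2 Bounded Ambiguity

Fix a uniform ranking that is $\rho$-competitive on the scenarios with at most $w$ explanations at each time.

We use trees with unit edges, whose vertices are ordered by time of creation. We picture each explanation as a *token* on its last state. In one step, either a token is discarded, or a token moves to a newly created child of its vertex, possibly leaving a copy of itself behind. The other tokens stay put, and the observation lists exactly the transitions made.

By uniformity, the comparison of two tokens depends only on the depth at which their paths diverge and on the order of their subsequent moves.

Let $I=[\ell,\ell']$ be an interval with nonnegative integer endpoints, and write $|I|=\ell'-\ell$. A *play on $I$* starts with a single token at depth $\ell$, ends with a single token at depth $\ell'$, and never has a token deeper than $\ell'$. Its cost does not depend on how the starting token arrived at depth $\ell$.

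For $1\le v\le w$, let $G_v(I)$ be the supremum of the costs of plays on $I$ with at most $v$ tokens at a time. Concatenating plays shows that $G_v$ is superadditive over adjacent intervals. Moreover,
$$|I|=G_1(I)\le\cdots\le G_w(I),\qquad G_w([0,n])\le\rho n.$$
Costs are integers, so all these suprema are finite and attained.

**Lemma A.7:** *There are numbers $1\le\lambda_1\le\cdots\le\lambda_w\le\rho$ and intervals $I_k$, of lengths $p_k\to\infty$, such that for every $v$*
$$G_v(I_k)=\lambda_vp_k+o(p_k),\qquad G_v(J)\ge\lambda_v|J|-o(p_k),$$
*where the second estimate is uniform over subintervals $J\subseteq I_k$.*

**Proof:** Let $\Lambda\subseteq[0,\infty]^w$ be the set of limit points of the vectors $(G_w(I),\ldots,G_1(I))/|I|$ as $|I|\to\infty$. This set is nonempty and compact. Let $\lambda=(\lambda_w,\ldots,\lambda_1)$ be its lexicographically least member, and choose intervals $I_k$ whose vectors converge to $\lambda$. The intervals $[0,n]$ show that $\lambda_w\le\rho$.

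Suppose that the second estimate fails along subintervals $J_k\subseteq I_k$. Split $I_k$ into $J_k$ and the two remaining intervals. Pass to a subsequence on which the three relative lengths converge to weights, and the vectors of the parts of positive weight converge. The part $J_k$ has positive weight, since $G_v\ge0$.

Each of these limit vectors lies in $\Lambda$, so it is lexicographically at least $\lambda$. By superadditivity, their weighted average is at most $\lambda$ in every coordinate. Comparing the coordinates in order shows that all of them equal $\lambda$. This contradicts the choice of $J_k$. ∎

**Proof of Theorem 5.1:** By Lemma A.5, it suffices to show that the uniform ranking fixed above has $\rho\ge w2^w/96$.

Write $I_k=[\ell,\ell+p]$, and consider the following *basic play*. First split the token into two. Then repeatedly advance a most plausible token, until one token reaches depth $\ell+p$. Finally, discard the other token. At *moment $n$*, the tokens have depths $\ell+a$ and $\ell+b$ with $a+b=n$, so they are at distance $n$.

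A *visit* is a maximal sequence of consecutive moments at which the same token is strictly more plausible than the other. By Lemma A.6, a moment at which the tokens are tied is followed by one at which they are not. If a visit ends at a moment $n$ before the last one, the other token enters the belief at the next step. That step costs at least $n$.

Let $\delta_kp$ be the largest value of $|a-b|$ during the play. Passing to a subsequence, assume that $\delta_k\to\delta\in[0,1]$.

*A small imbalance forces frequent switching.* A visit has at most $2\delta_kp+1$ moments. So at least $\lfloor\lfloor p/2\rfloor/(2\delta_kp+2)\rfloor$ visits end at moments in $[p/2,p)$, and each of them contributes at least $p/2$ to the cost. Since $\lambda_2$ is finite, we get $\delta>0$ and $\lambda_2\ge1/(8\delta)-1/2$. As $\lambda_2\ge1$, it follows that
$$\lambda_2\ge\frac1{12\delta}.\tag{3}$$

*A large imbalance compounds.* Fix $v<w$. Stop the basic play at a moment $n=a+b$ with $a-b=\delta_kp$, naming the tokens so that $a\ge b$.

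During a visit, the active token ranges over an interval $J$ of depths. Replace this movement by an optimal play on $J$ with at most $v$ tokens. Each token of the inserted play has, relative to the idle token, the same type as the active token had at that depth. So it is strictly more plausible than the idle token.

The inserted play therefore costs $G_v(J)$. It ends with a pair of tokens of the same type as in the basic play, so we can make this replacement in every visit. We never use more than $v+1$ tokens.

Fix $\eta>0$. The basic play costs $O(p)$, so only $O(1/\eta)$ visits end at or after moment $\eta p$. These visits contain all but $O(1/\eta)$ of the steps between moments $\eta p$ and $n$. By Lemma A.7, the inserted plays cost at least $\lambda_v(n-\eta p)-o(p)$. Since $\eta$ is arbitrary, they cost at least $\lambda_v(a+b)-o(p)$.

Now discard the deeper token and finish with an optimal play on $[\ell+b,\ell+p]$ with at most $v+1$ tokens. By Lemma A.7,
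$$\lambda_{v+1}p\ge\lambda_v(a+b)+\lambda_{v+1}(p-b)-o(p).$$
Equivalently, $(\lambda_{v+1}-2\lambda_v)\,b/p\ge\lambda_v\delta_k-o(1)$. Since $0\le b/p\le1$ and $\lambda_v\delta>0$, we obtain
$$\lambda_{v+1}\ge(2+\delta)\lambda_v.\tag{4}$$

Combining (3), (4), and Bernoulli's inequality gives
$$\rho\ge\lambda_w\ge\frac{(2+\delta)^{w-2}}{12\delta}\ge\frac{2^{w-2}}{12}\left(\frac1\delta+\frac{w-2}2\right)\ge\frac{w2^w}{96}.\qquad∎$$

#### A.2.3 Bounded Width

Assume that a uniform ranking is $\rho$-competitive on the scenarios of width at most $4$, where $\rho\ge1$. Choose integers
$$K>2\rho+2,\qquad m>\rho K+1,\qquad D=m^5,\qquad N=KD.$$

A *track of size $a\ge1$* is an increasing tuple $\alpha=(\alpha_0,\ldots,\alpha_a)$ of reals. It stands for a history that passes through states $s_0,\ldots,s_a$ with $d(s_i,s_j)=\min(|i-j|,D)$, and that leaves $s_i$ at time $\alpha_i$ for each $i<a$. Only the order of the times matters.

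Tracks are *disjoint* if they have no entry in common. We realize pairwise disjoint tracks by histories that share only the state $s_0$, with $d(s_i,s'_j)=\min(i+j,D)$ between states of different tracks. In the order on states, $s_0$ comes first, and each other state $s_i$ is placed according to $\alpha_i$. The last entry $\alpha_a$ is used only for this purpose.

By uniformity, the comparison of two disjoint tracks depends only on how their entries interleave. It is transitive on pairwise disjoint tracks. Whenever we introduce auxiliary tracks, we take them disjoint from each other and from the given ones.

Let $\alpha^-$ denote $\alpha$ without its last entry. By Lemma A.6, if $\gamma$ is disjoint from $\alpha$, then
$$\gamma\preceq\alpha^-\quad\text{implies}\quad\gamma\prec\alpha.\tag{5}$$

The next lemma is a form of Arrow's theorem without the Pareto condition (Wilson, 1972), with the entries of a track acting as voters. Related canonical forms for orders are known in Ramsey theory (Nešetřil, Prömel, Rödl, & Voigt, 1985).

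**Lemma A.8:** *For each size $a$, one of the following holds.*

- *The size is* flat: *all disjoint tracks of size $a$ are tied.*
- *The size is* keyed: *there are an index $i(a)\in\{0,\ldots,a\}$ and a sign $\sigma(a)=\pm1$ such that, with $\mathrm{key}(\alpha)=\sigma(a)\alpha_{i(a)}$, disjoint tracks of size $a$ satisfy $\alpha\prec\beta$ exactly when $\mathrm{key}(\alpha)<\mathrm{key}(\beta)$.*

**Proof:** Call $\alpha$ and $\beta$ *parallel* if $\max(\alpha_i,\beta_i)<\min(\alpha_{i+1},\beta_{i+1})$ for all $i<a$. The comparison of parallel tracks depends only on the set $\{i:\alpha_i<\beta_i\}$. Let $\mathcal W$ be the family of these sets for which $\alpha\preceq\beta$.

Suppose that $I,J\in\mathcal W$ and $I\cap J\subseteq L\subseteq I\cup J$. Working one coordinate at a time, choose parallel tracks $\alpha,\beta,\gamma$ such that $(\alpha,\beta)$, $(\beta,\gamma)$, and $(\alpha,\gamma)$ give $I$, $J$, and $L$, respectively. By transitivity, $L\in\mathcal W$.

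Thus $\mathcal W$ consists of all sets lying between $\bigcap\mathcal W$ and $\bigcup\mathcal W$. It contains every set or its complement, so it contains at least half of all sets. Hence it constrains at most one coordinate. This proves the lemma for parallel tracks.

For arbitrary disjoint $\alpha$ and $\beta$, subdivide the line segment from $\alpha$ to $\beta$ so finely that consecutive tracks are parallel. Each coordinate is strictly monotone along this sequence. Perturb the intermediate tracks slightly to make all the tracks disjoint, and apply transitivity. ∎

**Lemma A.9:** *Between sizes $a$ and $a+1$ there is one of the following.*

- *A* break: *every track of size $a$ strictly precedes every disjoint track of size $a+1$.*
- *A* link: *both sizes are keyed with the same sign $\sigma$, disjoint tracks of these sizes are strictly ordered by their keys, and $\sigma i(a)\le\sigma i(a+1)$.*

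**Proof:** Call a pair $(\gamma,\alpha)$ of disjoint tracks of sizes $a$ and $a+1$ *forward* if $\gamma\prec\alpha$, and *backward* otherwise. Forward pairs exist by (5) and Lemma A.8. If there is no backward pair, we have a break.

Otherwise, take any forward pair $(\gamma,\alpha)$ and any backward pair $(\gamma',\alpha')$. The second pair remains backward if we move it by an increasing bijection of the reals. No placement of it that is disjoint from the first pair can satisfy both $\gamma'\preceq\gamma$ and $\alpha\preceq\alpha'$, since this would give
$$\gamma\prec\alpha\preceq\alpha'\preceq\gamma'\preceq\gamma.$$

If either size is flat, or if the signs differ, a large translation gives such a placement. So both sizes are keyed with the same sign.

The two keys of the second pair can be moved to any two reals that are in the same order. If $\mathrm{key}(\alpha)<\mathrm{key}(\gamma)$, placing both between these two values gives a forbidden placement. If $\mathrm{key}(\gamma')<\mathrm{key}(\alpha')$, so does making the first very small and the second very large. Hence a pair is forward exactly when its track of size $a$ has the smaller key.

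For a backward pair, choose $\gamma''$ of size $a$ with key between those of $\alpha'$ and $\gamma'$. Then $\alpha'\preceq\gamma''\prec\gamma'$, so the comparison is strict.

Finally, suppose that $\mathrm{key}(\alpha)<\mathrm{key}(\alpha^-)$. A track of size $a$ with an intermediate key would contradict (5). So $\sigma i(a)\le\sigma i(a+1)$. ∎

A *block* is a maximal interval of sizes joined by links. Inserting tracks of the intermediate sizes, with suitable keys, gives two facts. A track in an earlier block strictly precedes every disjoint track in a later block. Within a block of more than one size, disjoint tracks are ordered by their keys.

A *stage* is a maximal interval within a block on which $i(a)$ is constant. A block with a single size counts as one stage. Since $i(a)$ is monotone within a block, different stages of a block have different indices.

In the scenarios below, we put $s_0$ first and order the other states by the time at which they are left. States that are never left receive fictitious later times. Each explanation then corresponds to a track, whose last entry is the time at which its current state is to be left.

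**Lemma A.10:** *Fewer than $m^2$ stages meet $[D,N]$.*

**Proof:** Run two explanations along disjoint tracks up to size $N$. In round $i$, for $0\le i<N$, they leave their $i$th states one after the other, in an order of our choice. We regard the order of their last entries as the choice for round $N$. This scenario has width $2$, and $\mathrm{opt}=N$.

Once both sizes are at least $D$, states on different tracks are at distance $D$. There cannot be $m$ such moments at which the strictly more plausible explanation alternates, since the cost would be at least $(m-1)D>\rho N$.

Suppose that there is a break between $a$ and $a+1$, where $D\le a<N$. Halfway through round $a$, the explanation that has not yet moved is strictly more plausible, and we can choose which one it is. So there are fewer than $m$ such breaks, and at most $m$ blocks meet $[D,N]$.

Suppose that one block has $m$ stages meeting $[D,N]$. Pick a size $a\in[D,N]$ in each. When both explanations have size $a$, the order in round $i(a)$ decides between them. These rounds are distinct, so we can make the winners alternate, which is impossible. So each block has fewer than $m$ such stages. ∎

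**Proof of Theorem 5.2:** By Lemma A.5, it suffices to derive a contradiction from the existence of the uniform ranking assumed above.

By Lemma A.10, some stage contains at least $m^3+1$ sizes in $[D,2D]$. Remove the smallest of these, and call the remaining set $Q$. Let $\mathcal B$ be the block containing $Q$, and let $\sigma$ be its sign. Every $\mu\in Q$ satisfies $i(\mu)<\mu$, since it has the same index as the removed size.

For $\mu\in Q$, let $h(\mu)$ be the least size $a>\mu$ such that $a\notin\mathcal B$ or $i(a)\ge\mu$. Intuitively, this is the size at which a track loses the standing given by the timing of its first $\mu$ moves.

*Step 1: $h(\mu)$ exists and is at most $N$.* Suppose not. Let one explanation make $\mu$ moves while another waits at $s_0$. Then let the second make $\mu$ moves along a disjoint track. Call the first *favored* if $\sigma=1$, and the second otherwise.

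Now advance the favored explanation to size $N$. Its size remains in $\mathcal B$, and its key index remains below $\mu$. So it is strictly more plausible throughout. The cost is at least $N-\mu\ge(K-2)D>2\rho D$, while $\mathrm{opt}=\mu\le2D$. This is a contradiction.

Each $h(\mu)$ is the first size of a stage that meets $[D,N]$. By Lemma A.10, there are therefore sizes $\mu_1>\cdots>\mu_m$ in $Q$ with a common value $h=h(\mu_j)$.

*Step 2: the scenario.* Form a graph with a vertex $s_0$ and two *hubs*. For $j=1,\ldots,m$, add a *route* of $\mu_j$ edges from $s_0$ to the first hub if $j$ is odd, and to the second hub if $j$ is even. The routes are internally disjoint. Attach to each hub a *tail* of $N$ edges. Let $d$ be the graph distance, truncated at $D$.

Consider one route followed by its tail. A simple path between two of its vertices that uses any other edge must traverse an entire other route, so it has at least $D$ edges. Also, $s_0$ separates the odd side of the graph from the even side. It follows that an odd route and an even route, with their tails, have exactly the distances prescribed for two disjoint tracks.

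In the first phase, the routes are traversed one at a time. The order is $1,\ldots,m$ if $\sigma=1$, and $m,\ldots,1$ otherwise. Each observation lists the next edge of the current route, together with the three transitions that stay at $s_0$ and at the hubs. From the start of the last route, we omit the transition that stays at $s_0$. At the end of this phase there are exactly $m$ explanations, one for each route.

The second phase proceeds in rounds. In each round, the possible state on the odd side advances one edge along its tail, and then the possible state on the even side does the same. Every observation in the scenario lists at most four transitions.

After $r$ rounds, explanation $j$ is a track of size $\mu_j+r$. Its entries with index below $\mu_j$ are the times at which its route was traversed. Its other entries are later than the whole first phase.

*Step 3: the oscillation.* Consider the moment after $r_j=h-\mu_j-1$ rounds. Note that $0\le r_1<\cdots<r_m$.

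If $l\ge j$, then explanation $l$ has size in $[\mu_l,h-1]$. So it lies in $\mathcal B$, and its key is determined by a time on its own route. By our choice of the order of the routes, explanation $j$ has the smallest key among these.

If $l<j$, then explanation $l$ has size at least $h$. If this size is outside $\mathcal B$, it lies in a later block than that of explanation $j$. Otherwise $h\in\mathcal B$, and so $i(h)\ge\mu_l>i(\mu_l)$. By Lemma A.9, we then have $\sigma=1$, and the index is nondecreasing on $\mathcal B$. The key of explanation $l$ is therefore a time after the first phase, which exceeds the key of explanation $j$.

In all cases, explanation $j$ is strictly more plausible than every explanation on the opposite side. So at this moment, $B_t$ consists of the single possible state on the side of route $j$.

These sides alternate as $j$ runs from $1$ to $m$. Stop the scenario after $r_m$ rounds. Then $\mathrm{opt}\le h-1<N$, whereas
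$$\mathrm{cost}\ge(m-1)D>\rho KD=\rho N.$$
This contradicts $\rho$-competitiveness. ∎
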